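\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\widehat{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\ls}{\underline{\sigma}}
\newcommand{\us}{\overline{\sigma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
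\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Stochastic recursive optimal control under $G$-framework with discontinuous monotone generators of arbitrary growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic recursive optimal control under a non-degenerate $G$-expectation, with a compact control set and state coefficients that are Lipschitz in the state. The generator is locally bounded, uniformly continuous in $z$, and satisfies a one-sided Osgood condition in $y$. It may jump in $y$, provided its primitive in $y$ is jointly continuous, and its growth in $y$ is not otherwise restricted. The terminal cost is continuous, and both it and the generator at $(y,z)=(0,0)$ have polynomial growth. We show that the cost is well defined by a generalized $G$-BSDE and that the dynamic programming principle holds. The value function is the unique viscosity solution of the HJB equation among continuous functions bounded by $C\exp(C\log^2(2+|x|))$. The Osgood condition is sharp among subadditive moduli. For continuous generators of growth $\exp(o(\log^2))$ the $G$-BSDE is solved in the usual sense, and this rate is also sharp. We apply the results to Epstein--Zin utility under volatility uncertainty.
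\end{abstract}

\textbf{MSC-classification}: 60G65, 60H10, 93E20, 49L25

\section{Introduction}

Recursive utility in continuous time goes back to Duffie and Epstein \cite{DE}. Peng \cite{P92,P97} took the solution of a backward stochastic differential equation (BSDE) as the cost of a control problem. For Lipschitz generators he proved the dynamic programming principle and showed that the value function solves a Hamilton--Jacobi--Bellman (HJB) equation. The aggregators used in economics are often only monotone in the utility variable $y$. Pu and Zhang \cite{PZ} treated continuous monotone generators of polynomial growth that do not depend on $z$, and Zhuo, Dong and Pu \cite{ZDP} allowed uniformly continuous dependence on $z$. Non-Lipschitz generators were then studied for games by Wang and Xing \cite{WX} and for systems with jumps by Wu and Zhang \cite{WuZ}. In the latter work the generator is continuous, monotone and of polynomial growth in $y$, and uniformly continuous in the state, in $z$ and in the control.

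Under volatility uncertainty the BSDE is replaced by the $G$-BSDE of Hu, Ji, Peng and Song \cite{HJPS}, whose solution contains a non-increasing $G$-martingale $K$. Song \cite{Song} solved it for monotone generators of linear growth. Li and Zhang \cite{LZ} let the monotonicity and growth constants depend on time, keeping uniform continuity in $y$. Wang and Zheng \cite{WZ} allowed uniform continuity in $z$. For the related second order BSDEs of Soner, Touzi and Zhang \cite{STZ}, monotone generators were considered by Possama\"{\i} \cite{Pos} and by Popier and Zhou \cite{PoZ}.

Hu and Ji \cite{HJ} studied the control problem with state and cost
\begin{align}
dX_s&=b(s,X_s,u_s)ds+h^{ij}(s,X_s,u_s)d\langle B^i,B^j\rangle_s+\sigma(s,X_s,u_s)dB_s,\qquad X_t=x,\label{sde}\\
Y_s&=\Phi(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r,u_r)dr+\int_s^Tg^{ij}(r,X_r,Y_r,Z_r,u_r)d\langle B^i,B^j\rangle_r\notag\\
&\quad-\int_s^TZ_r\,dB_r-(K_T-K_s),\label{bsde}
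\end{align}
and value function $V(t,x)=\essinf_uY_t^{t,x,u}$. For Lipschitz data they obtained the dynamic programming principle and the HJB equation. The work closest to ours is that of Tang \cite{Tang}. Its main theorem identifies $V$ as the unique viscosity solution when the generator is monotone, uniformly continuous and of linear growth in $y$, Lipschitz in $(x,z)$ and uniformly continuous in $u$, and $\Phi$ is Lipschitz.

We show that neither the continuity nor the growth assumption in $y$ is needed. As in \cite{HJ,Tang}, $G$ is non-degenerate, the control set is compact, and $b,h,\sigma$ are Lipschitz in $x$. The remaining hypotheses change as follows; see \textbf{(A)} and \textbf{(C1)}--\textbf{(C3)} for the precise form.
\begin{center}\small
\begin{tabular}{lll}
\hline
 & Tang \cite{Tang} & this paper\\
\hline
regularity in $y$ & uniformly continuous & jumps allowed\\
growth in $y$ & linear & locally bounded\\
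one-sided condition in $y$ & Lipschitz & Osgood\\
dependence on $z$ & Lipschitz & uniformly continuous\\
dependence on $x$; on $u$ & Lipschitz; uniformly continuous & continuous primitive in $y$\\
growth in $x$ at $(y,z)=(0,0)$ & linear & polynomial\\
terminal cost & Lipschitz & continuous, polynomial growth\\
$b,h,\sigma$ as functions of $u$ & Lipschitz & continuous\\
\hline
\end{tabular}
\end{center}
Under these hypotheses the cost is well defined, in the generalized sense explained below (Theorem \ref{thm-wp}). The dynamic programming principle holds (Theorem \ref{thm-dpp}), and $V$ is the only continuous viscosity solution bounded by $C\exp(C\log^2(2+|x|))$ (Theorem \ref{thm-main}). For linear $G$ this also weakens the assumptions on the generator in \cite{PZ,ZDP}. Uniqueness is obtained without the usual structure condition $|f(x,z)-f(x',z)|\le m(|x-x'|(1+|z|))$. For every subadditive modulus that violates the Osgood condition, uniqueness can fail, and under volatility uncertainty the cost may fail to exist (Proposition \ref{prop-osgood}).

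The first difficulty is the notion of solution. Even for the linear generator $-k(x)y$, with $k\ge0$ continuous and $\Phi=1$, the variable $K_T$ need not be integrable. We therefore replace the $G$-martingale property by an exact form of the minimum condition of \cite{STZ}, which needs no integrability and is equivalent to the usual property in the usual spaces. The jumps of the generator are filled in, as is done for a fixed subdifferential operator in \cite{PR,YRH}; here their positions may depend on time, state and control. If the generator is continuous and grows like $\exp(o(\log^2(2+|x|+|y|)))$, our solution is the usual one (Proposition \ref{prop-usual}). The little $o$ cannot be replaced by any fixed small multiple (Proposition \ref{prop-growth}).

The second difficulty is that dominated convergence fails under $G$-expectation, while the costs must be approximated uniformly in the control. We prove a pathwise stability estimate (Theorem \ref{thm-stab}) that compares two generators only on a bounded set and tolerates a small shift in $y$. We then enclose the generator, on large sets, between two Lipschitz generators to which the theorem of Hu and Ji applies. One barrier function serves both for the stability estimate and for the uniqueness of viscosity solutions. Several ingredients are classical. Lipschitz approximation from one side is due to Lepeltier and San Martin \cite{LSM} and is used in \cite{WZ,Tang}. One-sided Osgood conditions and affine bounds for moduli of continuity are standard for scalar BSDEs; see Fan \cite{Fan}. The weight $\exp(C\log^2|x|)$ comes from Barles, Buckdahn and Pardoux \cite{BBP}.

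Our application is the Epstein--Zin problem proposed in \cite{Tang}. In both parameter regimes singled out there the aggregator grows faster than linearly, so it lies outside the hypotheses of that paper. We cover these two regimes. We also cover the remaining monotone regimes, where the aggregator may be singular, for bequest functions with a polynomially decaying lower bound.

Section \ref{sec-pre} collects the facts on $G$-expectation that we use. Section \ref{sec-control} constructs the cost and proves the dynamic programming principle. Section \ref{sec-hjb} contains the main theorem. Section \ref{sec-sharp} gives the counterexamples and Section \ref{sec-app} the application. The basic estimates are proved in the Appendix.

\section{Preliminaries}\label{sec-pre}

\subsection{$G$-expectation}

Let $B$ be the canonical process on $\Omega_T=C_0([0,T];\R^d)$ and $\cF_s=\sigma(B_r:r\le s)$. Let $\mathbb S_d$ denote the symmetric $d\times d$ matrices. We fix
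\[
G(A)=\tfrac12\max_{a\in\Sigma}\tr(aA),\qquad A\in\mathbb S_d,
\]
where $\Sigma\subset\mathbb S_d$ is compact and convex, and $\ls^2I\le a\le\us^2I$ on $\Sigma$ with $\ls>0$. The $G$-expectation $\E$, its conditional version $\E_s$, the space $L_{ip}(\Omega_s)$ of bounded Lipschitz cylinder functions, and the spaces $L_G^\alpha$, $M_G^\alpha$, $S_G^\alpha$ are as in \cite{P19,HJPS}. Let $\cP$ be the set of all Borel probability measures with $E_P\le\E$ on $L_{ip}(\Omega_T)$.

\begin{theorem}[\cite{DHP,P19}]\label{thm-rep}
The set $\cP$ is weakly compact and $\E=\max_{P\in\cP}E_P$ on $L_G^1(\Omega_T)$. Every linear functional on $L_G^1(\Omega_T)$ dominated by $\E$ equals $E_P$ for some $P\in\cP$. Under each $P\in\cP$, $B$ is a martingale, $G$-stochastic integrals are It\^o integrals, and $d\langle B\rangle_s=a_sds$ with $a_s\in\Sigma$.
\end{theorem}

The second assertion is the Daniell--Stone theorem. We define $a_s$ pathwise and write $\E=\sup_{P\in\cP}E_P$ also outside $L_G^1$. Quasi-surely (q.s.) means $P$-a.s.\ for all $P\in\cP$. Progressive measurability refers to the augmented filtration of each $P\in\cP$. For $\xi\in L_G^1(\Omega_T)$ the map $P\mapsto E_P[\xi]$ is weakly continuous on $\cP$, being a uniform limit of continuous maps. The set
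\[
\cP(s,P)=\{P'\in\cP:P'=P\text{ on }\cF_s\}
\]
is weakly compact.

\begin{definition}
A continuous process $K$ on $[t,\tau]$ is \emph{$\cP$-flat} if for all $s\in[t,\tau]$ and $P\in\cP$ there is $P'\in\cP(s,P)$ under which $K$ is a.s.\ constant on $[s,\tau]$.
\end{definition}

\begin{lemma}\label{lem-flat}
Let $K$ be continuous and non-increasing, with $K_s\in L_G^1(\Omega_s)$ for all $s$. Then $K$ is a $G$-martingale if and only if it is $\cP$-flat.
\end{lemma}

\begin{proof}
Fix $s$ and $P$, and put $\xi=K_\tau-K_s\le0$. The functional $E_P[\E_s[\cdot]]$ is sublinear on $L_G^1(\Omega_T)$ and dominated by $\E$. By the Hahn--Banach theorem and Theorem \ref{thm-rep}, there is $P'\in\cP$ with $E_{P'}\le E_P[\E_s[\cdot]]$ and equality at $\xi$. On $L_{ip}(\Omega_s)$ this inequality between linear functionals is an equality, so $P'\in\cP(s,P)$. If $K$ is a $G$-martingale, then $E_{P'}[\xi]=0$, and so $\xi=0$ $P'$-a.s.

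Conversely, let $\xi=0$ a.s.\ under some $P'\in\cP(s,P)$. Since $E_{P'}[\xi-\E_s[\xi]]\le\E[\xi-\E_s[\xi]]=0$, we have $E_P[\E_s[\xi]]=E_{P'}[\E_s[\xi]]\ge0$. As $\E_s[\xi]\le0$ and $P$ is arbitrary, $\E_s[\xi]=0$.
\end{proof}

\subsection{$G$-BSDEs with Lipschitz coefficients}

Let $\mathfrak S_G^2(t,\tau)$ consist of the triples $(Y,Z,K)$ with $Y\in S_G^2$, $Z\in M_G^2$, and $K$ a non-increasing $G$-martingale with $K_t=0$ and $K_\tau\in L_G^2$. We sum over repeated indices.

\begin{theorem}[\cite{HJPS}]\label{thm-lip}
Let $\alpha>2$ and $\xi\in L_G^\alpha(\Omega_\tau)$. Let the random generators $f,g^{ij}$ be uniformly Lipschitz in $(y,z)$ and belong to $M_G^\alpha(t,\tau)$ for fixed $(y,z)$. Then the $G$-BSDE with data $(\xi,f,g)$ has a unique solution in $\mathfrak S_G^2(t,\tau)$. For two sets of such data,
\[
|Y_t-Y'_t|^2\le C\,\E_t\Big[|\xi-\xi'|^2+\int_t^\tau\big(|f-f'|+|g-g'|\big)^2(s,Y_s,Z_s)\,ds\Big],
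\]
where $C$ depends on $G$, $T$ and the Lipschitz constant.
\end{theorem}

\section{Stochastic recursive optimal control problem}\label{sec-control}

\subsection{State equations}

Let $U\subset\R^m$ be compact. The set $\cU[t,\tau]$ of admissible controls consists of the $U$-valued elements of $M_G^2(t,\tau;\R^m)$. The state lies in $\R^n$, the matrices $h=(h^{ij})$ and $g=(g^{ij})$ are symmetric, and $\jb x=(1+|x|^2)^{1/2}$. A \emph{modulus} is a continuous non-decreasing function on $[0,\infty)$ that vanishes at $0$ and grows at most linearly. We assume the following.
\begin{enumerate}
\item[\textbf{(A)}] $b,h^{ij},\sigma$ are continuous on $[0,T]\times\R^n\times U$ and Lipschitz in $x$, uniformly in $(t,u)$.
\item[\textbf{(C1)}] $\Phi$ is continuous. The functions $f,g$ are Borel and bounded on compact sets, and
\[
(t,x,y,z,u)\mapsto\int_0^y(f,g)(t,x,r,z,u)\,dr
\]
is continuous. For some $C,p\ge0$, $\;|\Phi(x)|+|f(t,x,0,0,u)|+|g(t,x,0,0,u)|\le C\jb x^p$.
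\item[\textbf{(C2)}] For some modulus $\varphi$, $\;|(f,g)(t,x,y,z,u)-(f,g)(t,x,y,z',u)|\le\varphi(|z-z'|)$.
\item[\textbf{(C3)}] For some modulus $\rho$ with $\int_0^1dr/\rho(r)=\infty$, and all $y\ge y'$,
\[
f(t,x,y,z,u)-f(t,x,y',z,u)+2G\big(g(t,x,y,z,u)-g(t,x,y',z,u)\big)\le\rho(y-y').
\]
\end{enumerate}
For example, take $g=0$ and
\[
f=-e^{e^y}+|y|\log(1+|y|^{-1})-\sum_{i\ge1}2^{-i}\mathbf 1_{\{y>l_i(t,x,u)\}}+\beta(t,x,u)\cdot z+|z|^{1/2},
\]
with $l_i$ continuous and $\beta$ bounded and continuous. The jumps of this generator may be dense.

\begin{remark}
The hypotheses of \cite{Tang} imply \textbf{(A)}, \textbf{(C1)} and \textbf{(C2)}. When $g=0$, the case in which the estimates of \cite{Tang} are written out, its monotonicity condition is \textbf{(C3)} with $\rho(r)=\mu r$. When $g\ne0$, that condition is stated for the unweighted sums $f+g^{ij}$, and it has to be read with the weights in \textbf{(C3)}. Indeed, let $d=1$, $\max\Sigma=2$, $g=-f=\sqrt{y^+}$ and $\Phi=0$. Then $f+g=0$, but both $0$ and $(T-t)^2/4$ solve the HJB equation.
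\end{remark}

Under \textbf{(A)}, equation \eqref{sde} has a unique solution $X=X^{t,x,u}\in S_G^2$, and $\E_t[\sup_s\jb{X_s}^\alpha]\le C_\alpha\jb x^\alpha$ for all $\alpha\ge2$; see \cite{P19}. For $a\in\Sigma$ put
\[
b^a=b+a_{ij}h^{ij},\qquad \cL w=\tfrac12\tr(\sigma a\sigma^\top D^2w)+b^a\cdot Dw,\qquad F=f+\tr(ag).
\]
We suppress the dependence of $\cL$ and $F$ on $a$, and we omit arguments that play no role. Inequalities hold for all values of the omitted arguments. Along trajectories, $a=a_s$ and $u=u_s$. With $\ell(x)=1+\log\jb x$, the linear growth of $b,h,\sigma$ gives, for every $q\in\R$,
\begin{equation}\label{lyap}
|\cL\jb x^q|+|\sigma^\top D\jb x^q|\le c_q\jb x^q,\qquad |\cL\ell|+|\sigma^\top D\ell|\le c.
\end{equation}

Our estimates will be uniform over classes of data. Fix $C_0\ge1$, $p\ge0$, a non-decreasing function $\Lambda$, and moduli $\rho,\varphi$ with $\rho(r)+\varphi(r)\le C_0(1+r)$ and $\int_0^1dr/\rho=\infty$. The associated \emph{class} $\cD$ consists of the pairs $(\Psi,F)$, with $\Psi$ continuous and $F=f+\tr(ag)$ Borel, such that
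\begin{align}
&|\Psi(x)|\le C_0\jb x^p,\qquad \sgn(y)F(t,x,y,0,u)\le C_0(\jb x^p+|y|)\quad\text{for }|y|\ge1,\label{D1}\\
&F(t,x,y,z,u)-F(t,x,y',z',u)\le\rho(y-y')+\varphi(|z-z'|)\quad\text{for }y\ge y',\label{D2}\\
&|F(t,x,y,0,u)|\le\Lambda(R)\quad\text{for }|x|,|y|\le R.\label{D3}
\end{align}
Data satisfying \textbf{(C1)}--\textbf{(C3)} belong to such a class, with $\varphi$ multiplied by a constant. By \eqref{D2} the one-sided limits in $y$ exist, and
\[
\underline F(y):=F(y+)\le F(y)\le F(y-)=:\overline F(y).
\]

\begin{definition}\label{def-sol}
Let $t\le\tau\le T$, $u\in\cU[t,\tau]$ and $X=X^{t,x,u}$. A \emph{solution} on $[t,\tau]$ with data $(\Psi,F)$ is a triple $(Y,Z,K)$ of progressive processes with the following properties.
\begin{enumerate}
\item[(i)] $Y\in S_G^2(t,\tau)$, and $\int_t^\tau|Z_s|^2ds<\infty$ q.s.
\item[(ii)] $K$ is continuous, non-increasing and $\cP$-flat, and $K_t=0$.
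\item[(iii)] There is a progressive process $\eta$ such that, under every $P\in\cP$,
\begin{gather*}
Y_s=\Psi(X_\tau)+\int_s^\tau\eta_r\,dr-\int_s^\tau Z_r\,dB_r-(K_\tau-K_s),\qquad s\in[t,\tau],\\
\underline F(r,X_r,Y_r,Z_r,u_r)\le\eta_r\le\overline F(r,X_r,Y_r,Z_r,u_r)\qquad dr\otimes dP\text{-a.e.}
\end{gather*}
\end{enumerate}
\end{definition}

For continuous $f,g$ and $(\Psi,\tau)=(\Phi,T)$, condition (iii) is equation \eqref{bsde}. By Lemma \ref{lem-flat}, every solution in $\mathfrak S_G^2$ is then a solution in this sense.

We first construct the approximating data. We call data \emph{Lipschitz} if $\Psi,f,g$ are continuous, and Lipschitz in $(x,y,z,u)$ uniformly in $t$.

\begin{lemma}\label{lem-approx}
Let $(\Psi,f,g)$ satisfy \textbf{(C1)}--\textbf{(C3)}. There are Lipschitz data $(\Psi_k^\pm,F_k^\pm)$, $k\ge1$, and numbers $\eps_k\to0$ with the following properties.
\begin{enumerate}
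\item[(i)] $(\Psi,F)$ and all $(\Psi_k^\pm,F_k^\pm)$ belong to one class $\cD$.
\item[(ii)] For $|x|,|y|\le k$ and all $z$, we have $\Psi_k^-\le\Psi\le\Psi_k^+=\Psi_k^-+2/k$ and $F_k^-\le F\le F_k^+$.
\item[(iii)] For $|x|,|y|,|z|\le k-1$, we have $F_k^+(y)\le F(y-\frac1k)+\eps_k$ and $F_k^-(y)\ge F(y+\frac1k)-\eps_k$.
\item[(iv)] $F_k^+\to\overline F$ and $F_k^-\to\underline F$ pointwise, and locally uniformly if $f,g$ are continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_0,\rho,\varphi,\Lambda$ be those of a class containing $(\Psi,F)$. The averages $k\int_0^{1/k}(f,g)(y\mp r)\,dr$ are continuous by \textbf{(C1)}. By \eqref{D2}, the corresponding generators $\widetilde F_k^\pm$ satisfy
\begin{equation}\label{steklov}
\begin{aligned}
F(y)-\rho(\tfrac1k)&\le\widetilde F_k^+(y)\le F(y-\tfrac1k)+\rho(\tfrac1k),\\
F(y+\tfrac1k)-\rho(\tfrac1k)&\le\widetilde F_k^-(y)\le F(y)+\rho(\tfrac1k).
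\end{aligned}
\end{equation}
Let $\pi_k$ be the projection onto the closed ball of radius $k$. Replace $(x,y,z)$ by $(\pi_kx,\pi_ky,\pi_kz)$ in the averages. This gives bounded, uniformly continuous functions. Mollify them in $(x,y,z)$, and replace each resulting function $\phi(u)$ by $\sum_i\theta_i(u)\phi(u_i)$, where $(\theta_i)$ is a finite Lipschitz partition of unity on $U$ and $u_i\in\supp\theta_i$. We take the mollifier and the partition so fine that the generator changes by at most $1/k$. Each of these operations preserves \eqref{D2}. Finally add
\[
\pm\big(\tfrac1k+\rho(\tfrac1k)+C_0(|z|-k+1)^+\big)
\]
to the $f$-component. This defines $F_k^\pm$. Put $\Psi_k^\pm=\Psi_k\pm1/k$, where $\Psi_k$ is Lipschitz and $|\Psi_k-\Psi\circ\pi_k|\le1/k$.

Since $\varphi(|z-\pi_kz|)\le C_0(|z|-k+1)^+$, (ii) and (iii) follow from \eqref{steklov}, with $\eps_k=2/k+2\rho(1/k)$. On the set in (iii), $|F_k^\pm-\widetilde F_k^\pm|\le\eps_k$, which gives (iv). For (i), \eqref{D2} holds with $\varphi(r)+C_0r$, and \eqref{D3} holds with $\Lambda(R+1)+\eps_1$. If $y\ge1$, the averages at $\pi_ky$ involve only arguments $y'\in[0,y+1]$, where $F(t,x,y',0,u)\le C\jb x^p+\rho(y+1)$. The case $y\le-1$ is symmetric. So \eqref{D1} holds with a constant independent of $k$.
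\end{proof}

\begin{theorem}[Stability and comparison]\label{thm-stab}
Assume \textbf{(A)} and fix a class $\cD$. For every $\eps>0$ there are $\delta,R>0$, independent of $t,\tau,x,u$, with the following property. Let $(\Psi,F),(\Psi',F')\in\cD$ satisfy
\begin{equation}\label{close}
\Psi\le\Psi'+\delta,\qquad F(y,z)\le F'(y',z)+\rho(y-y')+\delta
\end{equation}
whenever $|x|,|y|,|y'|,|z|\le R$ and $y\ge y'+\delta$. Then any two corresponding solutions, with the same $X$ and $u$, satisfy
\[
Y_s\le Y'_s+\eps\jb{X_s}^{p+1},\qquad s\in[t,\tau],\quad\text{q.s.}
\]
In particular, $\Psi\le\Psi'$ and $F\le F'$ imply $Y\le Y'$.
\end{theorem}

\begin{proof}
We may assume $\eps<1$. Take $\Gamma,\kappa,L$ from Lemma \ref{lem-barrier} for the weight $\jb x^{p+1}$ and the number $\eps/2$. Put $\delta=\kappa$ and
\[
W=Y-Y'-\Gamma(\cdot,X),\qquad\zeta=Z-Z'-\sigma^\top D\Gamma,\qquad\beta=\eta-\eta'+(\partial_t+\cL)\Gamma.
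\]
Then $dW=-\beta\,ds+\zeta\,dB+d(-K')+dK$.

By Lemma \ref{lem-bound}, $W_s>0$ implies $\kappa\jb{X_s}^{p+1}<2C_1\jb{X_s}^p$. Hence on $\{W>0\}$,
\[
\jb X<R_0:=2C_1/\kappa,\qquad|Y|,|Y'|\le R_1:=C_1R_0^p,\qquad Y-Y'>\delta,\qquad W\le2R_1.
\]
Let $R>1+R_0+R_1$. The first inequality in \eqref{close} gives $W_\tau\le0$. On $\{W>0\}$ we take one-sided limits in the second inequality, at $z=\pi_RZ$. Using \eqref{D2} to change the $z$-arguments, we get
\[
\eta-\eta'\le\overline F(Y,Z)-\underline F'(Y',Z')\le\rho(\Gamma+W)+\delta+2\varphi\big((|Z|-R)^+\big)+\varphi\big(|\sigma^\top D\Gamma|+|\zeta|\big).
\]
Moreover $\varphi((|Z|-R)^+)\le C_0|Z|\mathbf 1_{\{|Z|>R\}}\le C_0|Z|^2/R$. Choose $\chi\in C_c^\infty(\R^n;[0,1])$ equal to $1$ on $\{|x|\le R_0\}$. By \eqref{barrier},
\[
W^+\beta\le LW^+(W^++|\zeta|)+\frac{4C_0R_1}{R}\chi(X)^2|Z|^2.
\]
Lemmas \ref{lem-max} and \ref{lem-energy} give $(W^+)^2\le C/R$, with $C$ independent of $R$. For large $R$ we obtain $Y-Y'\le\Gamma+\eps/2\le\eps\jb X^{p+1}$.

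If $\Psi\le\Psi'$ and $F\le F'$, then \eqref{close} holds for all $\delta,R$, by \eqref{D2}.
\end{proof}

\begin{theorem}\label{thm-wp}
Assume \textbf{(A)}, and let $(\Psi,f,g)$ satisfy \textbf{(C1)}--\textbf{(C3)}. For all $t\le\tau$, $x$ and $u\in\cU[t,\tau]$ there is a solution $(Y,Z,K)$. The pair $(Y,Z)$ is unique, and so is $K$ if $f,g$ are continuous. The solutions $(Y^{k,\pm},Z^{k,\pm},K^{k,\pm})\in\mathfrak S_G^2$ for the data of Lemma \ref{lem-approx} satisfy
\begin{equation}\label{unif}
|Y_s^{k,\pm}-Y_s|\le\eps'_k\jb{X_s}^{p+1},\qquad s\in[t,\tau],\quad\text{q.s.},
\end{equation}
where $\eps_k'\to0$ does not depend on $t,\tau,x,u$.
\end{theorem}

\begin{proof}
Theorem \ref{thm-stab} gives uniqueness of $Y$. Uniqueness of the semimartingale decomposition under each $P$ gives uniqueness of $Z$ and of $K-\int\eta\,ds$. This determines $K$ when $f,g$ are continuous. We turn to existence.

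\emph{Step 1: construction of $(Y,Z)$.} Fix $\delta,R$. For large $k,l$ and arguments as in \eqref{close}, Lemma \ref{lem-approx}(iii) and \eqref{D2} give
\[
F_k^+(y)\le F(y-\tfrac1k)+\eps_k\le F(y'+\tfrac1l)+\rho(y-y')+\eps_k\le F_l^-(y')+\rho(y-y')+\eps_k+\eps_l.
\]
Together with Lemma \ref{lem-approx}(ii), this shows:
\begin{equation}\label{pairs}
\text{for large $k,l$, any two of }(\Psi,F),\ (\Psi_k^\pm,F_k^\pm),\ (\Psi_l^\pm,F_l^\pm)\text{ satisfy \eqref{close}, in either order.}
\end{equation}
By Theorem \ref{thm-stab}, $Y^{k,+}$ and $Y^{k,-}$ have a common limit $Y\in S_G^2$ satisfying \eqref{unif}. We have $Y_\tau=\Psi(X_\tau)$, and $|Y|\le C_1\jb X^p$ by Lemma \ref{lem-bound}.

For $R\in\mathbb N$ let $\chi_R\in C_c^\infty(\R^n;[0,1])$ equal $1$ on $\{|x|\le R\}$. By Lemma \ref{lem-energy}, the processes $\chi_R(X)Z^{k,\pm}$ have a common limit $Z^{(R)}$ in $M_G^2$. Put $Z=Z^{(R)}$ on $\{R-1\le|X|<R\}$. The limits are consistent, so $Z^{(R)}=\chi_R(X)Z$. Let $X^*=\sup_{[t,\tau]}|X|$, and define $\int Z\,dB$ to be $\int Z^{(R)}dB$ on $\{X^*\le R\}$. This process is defined q.s.\ and is the It\^o integral under every $P\in\cP$. Set
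\[
J_s=Y_s-Y_t-\int_t^sZ_r\,dB_r.
\]

\emph{Step 2: two inequalities for $J$.} Fix $R$ and let $\Theta=(R-X^*)^+\wedge1\in L_G^1$. For $t\le r<r'\le\tau$ put
\[
\xi_j^\pm=\Theta\Big(J_{r'}-J_r+\int_r^{r'}F_j^\pm(s,X_s,Y_s,Z_s,u_s)\,ds\Big).
\]
Define $\xi_{j,k}^\pm$ in the same way, with $(Y,Z)$ replaced everywhere, including in $J$, by $(Y^{k,\mp},Z^{k,\mp})$. On $\{\Theta>0\}$ each $Z$-process may be multiplied by $\chi_R(X)$. The last integral is the sum of a $ds$-integral and $d\langle B^i,B^j\rangle$-integrals of Lipschitz functions. Hence these variables lie in $L_G^1$, and $\xi_{j,k}^\pm\to\xi_j^\pm$ in $L_G^1$ as $k\to\infty$. The equation for $Y^{k,\mp}$ gives
\begin{equation}\label{xi}
\xi_{j,k}^\pm=\Theta\Big(K_{r'}^{k,\mp}-K_r^{k,\mp}+\int_r^{r'}(F_j^\pm-F_k^\mp)(s,X_s,Y_s^{k,\mp},Z_s^{k,\mp},u_s)\,ds\Big).
\end{equation}
Let $j,k\ge R+C_1(1+R)^p$, so that Lemma \ref{lem-approx}(ii) applies on $\{\Theta>0\}$.

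By \eqref{xi}, $\xi_{j,k}^-\le0$, and so $\xi_j^-\le0$ q.s. Let $j\to\infty$, using Lemma \ref{lem-approx}(iv) and dominated convergence on each path. Varying $R$ and $r,r'$ over countable sets, we find that
\begin{equation}\label{lower}
J+\int_t^\cdot\underline F(r,X_r,Y_r,Z_r,u_r)\,dr\quad\text{is non-increasing q.s.}
\end{equation}

Now fix $s\in[t,\tau]$ and $P\in\cP$. By Lemma \ref{lem-flat}, there is $P_k\in\cP(s,P)$ under which $K^{k,-}$ is constant on $[s,\tau]$. Along a subsequence, $P_k\to P'\in\cP(s,P)$. If $r\ge s$, then \eqref{xi} gives $\xi_{j,k}^+\ge0$ $P_k$-a.s. Therefore
\[
E_{P'}[\max(-\xi_j^+,0)]=\lim_kE_{P_k}[\max(-\xi_j^+,0)]\le\lim_k\E[|\xi_j^+-\xi_{j,k}^+|]=0.
\]
The measure $P'$ does not depend on $j,R,r,r'$. Letting $j\to\infty$ as before, we find that
\begin{equation}\label{upper}
N:=J+\int_t^\cdot\overline F(r,X_r,Y_r,Z_r,u_r)\,dr\quad\text{is non-decreasing on $[s,\tau]$, $P'$-a.s.}
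\end{equation}

\emph{Step 3: construction of $K$.} By \eqref{lower}, $N$ is continuous and of finite variation, and $dN\le(\overline F-\underline F)ds$. So its pathwise Jordan decomposition $N=N^\uparrow-N^\downarrow$ satisfies $0\le dN^\uparrow\le(\overline F-\underline F)ds$. Put
\[
K=-N^\downarrow,\qquad\eta=\overline F-dN^\uparrow/ds.
\]
Then $\underline F\le\eta\le\overline F$ and $J=K-\int\eta\,ds$, which is Definition \ref{def-sol}(iii). By \eqref{upper}, $K$ is $\cP$-flat.
\end{proof}

\begin{remark}
At a jump of the generator, $K$ need not be unique. Let $d=1$, $\Sigma=[\ls^2,\us^2]$, $f=-\sgn y$, $g=0$ and $\Phi=0$. Then $Y=Z=0$ and $K_s=\theta(\langle B\rangle_s-\us^2s)$ form a solution on $[0,T]$ for all small $\theta\ge0$. The cost is not affected.
\end{remark}

The next result applies in particular to all continuous generators of polynomial growth. So under the hypotheses of \cite{HJ,Tang} our cost is the one considered there.

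\begin{proposition}\label{prop-usual}
In Theorem \ref{thm-wp}, suppose that $f,g$ are continuous and that for every $\varkappa>0$ there is $C_\varkappa$ with
\begin{equation}\label{growth}
|f(t,x,y,0,u)|+|g(t,x,y,0,u)|\le C_\varkappa\exp\big(\varkappa\log^2(2+|x|+|y|)\big).
\end{equation}
Then $(Y,Z,K)\in\mathfrak S_G^2(t,\tau)$.
\end{proposition}

\begin{proof}
By \eqref{lyap}, $\ell(X)$ has bounded drift and diffusion coefficients. So $\sup_s\ell(X_s)$ has Gaussian tails, uniformly in $P\in\cP$. By Lemma \ref{lem-bound} and \eqref{growth}, the variable
\[
S=1+\sup_s|Y_s|+\sup_s\max_{a,u}|F(s,X_s,Y_s,0,u)|
\]
has finite moments of all orders under $\E$. Let $Q=\int_t^\tau|Z_s|^2ds$. The equation and It\^o's formula for $Y^2$ give
\[
|K_\tau|\le C(S+Q^{1/2})+\Big|\int_t^\tau Z\,dB\Big|,\qquad
\ls^2Q\le CS(S+Q^{1/2}+|K_\tau|)+2\Big|\int_t^\tau YZ\,dB\Big|.
\]
The same holds if we stop when $\int|Z|^2ds$ reaches a given level. For the stopped quantities, the H\"older and Burkholder--Davis--Gundy inequalities give $\|Q\|_{L^\alpha(P)}\le C_\alpha(1+\|Q\|_{L^\alpha(P)}^{1/2})$ for $\alpha\ge1$, uniformly in $P$. By monotone convergence, $Q$ and then $K_\tau$ have finite moments of all orders under $\E$.

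Since $\sup_PP(X^*>R)\to0$, it follows that $\chi_R(X)Z\to Z$ in the norm of $M_G^2$. So $Z\in M_G^2$.

Fix $s$, and define $\Theta$ as above with the supremum taken over $[t,s]$. Then $\Theta(J_s+\int_t^sF_j^+dr)\in L_G^1(\Omega_s)$. On $\{\Theta>0\}$, for every $M\ge1$, Lemma \ref{lem-approx}(i) and (iv) give $|F_j^+-F|\le o(1)+C|Z|^2/M$ as $j\to\infty$. Hence these variables converge to $\Theta K_s$ in the norm of $L_G^1$. Letting $R\to\infty$ gives $K_s\in L_G^1(\Omega_s)$. By truncation and the moment bounds, $K_s\in L_G^2(\Omega_s)$. Lemma \ref{lem-flat} shows that $K$ is a $G$-martingale.
\end{proof}

\subsection{Problem formulation}

Let $Y^{t,x,u}$ be the first component of the solution on $[t,T]$ with data $(\Phi,F)$. The value function is
\begin{equation}\label{value}
V(t,x)=\essinf_{u\in\cU[t,T]}Y_t^{t,x,u}.
\end{equation}
As in \cite{HJ}, the essential infimum is an element of $L_G^2(\Omega_t)$ that is the greatest q.s.\ lower bound of the family. Its existence has to be proved.

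Let $\cU^t[t,s]$ consist of the admissible controls that are limits in $M_G^2$ of simple processes built from the increments of $B$ after time $t$. We say that a family $(\xi^u)_{u\in\cU[t,s]}$ has \emph{deterministic infimum} $c\in\R$ if $\xi^u\ge c$ q.s.\ for all $u$, $\xi^u$ is constant for $u\in\cU^t[t,s]$, and $c$ is the infimum of these constants. In that case $c=\essinf_u\xi^u$. The following fact is immediate from the definition.
\begin{enumerate}
\item[$(\ast)$] Suppose that $(\xi_k^u)_u$ has deterministic infimum $c_k$, and that $|\xi_k^u-\xi^u|\le\delta_k$ q.s.\ for all $u$, where $\delta_k\to0$. Then $(\xi^u)_u$ has a deterministic infimum $c$, and $|c_k-c|\le\delta_k$.
\end{enumerate}

\subsection{Dynamic programming principle}

We use Peng's backward semigroup \cite{P97}. For continuous $\Psi$ of polynomial growth, let $\mathbb G_{t,s}^{t,x,u}[\Psi(X_s^{t,x,u})]$ be the value $Y_t$ of the solution on $[t,s]$ with data $(\Psi,F)$. Consider the following statements.
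\begin{enumerate}
\item[\textbf{(V1)}] The family $(Y_t^{t,x,u})_u$ has a deterministic infimum $V(t,x)$, and $V$ is continuous.
\item[\textbf{(V2)}] For $t\le s\le T$, the family $(\mathbb G_{t,s}^{t,x,u}[V(s,X_s^{t,x,u})])_u$ has deterministic infimum $V(t,x)$.
\item[\textbf{(V3)}] $V$ is a viscosity solution of the HJB equation \eqref{hjb}.
\end{enumerate}

\begin{theorem}[Hu and Ji {\cite[Sections 4--6]{HJ}}]\label{thm-HJ}
Let $b,h,\sigma,f,g,\Phi$ be continuous, and Lipschitz in $(x,y,z,u)$ uniformly in $t$. Then \textbf{(V1)}--\textbf{(V3)} hold.
\end{theorem}

\begin{lemma}\label{lem-HJ}
Assume \textbf{(A)} and let $(\Phi,F)$ be Lipschitz. Then \textbf{(V1)}--\textbf{(V3)} hold and $V$ is Lipschitz in $x$.
\end{lemma}

\begin{proof}
For $\phi=b,h,\sigma$ put $\phi_j(t,x,u)=\sum_i\theta_i(u)\phi(t,\pi_jx,u_i)$, with a Lipschitz partition of unity so fine that $|\phi_j-\phi|\le C\jb x^2/j$. These coefficients satisfy the hypotheses of Theorem \ref{thm-HJ}. Their Lipschitz constants in $x$ and their linear growth constants do not depend on $j$. We mark the corresponding objects by the index $j$.

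The standard estimate for $G$-SDEs gives $\E_t[|X_s^j-X_s|^2]\le C\jb x^4/j^2$. By Theorem \ref{thm-lip}, $|Y_t^j-Y_t|\le C\jb x^2/j$, uniformly in $u$. So $(\ast)$ gives \textbf{(V1)} and $|V^j-V|\le C\jb x^2/j$. The same two estimates, applied to two initial points, show that $V$ is Lipschitz in $x$. Hence
\[
|V^j(s,X_s^j)-V(s,X_s)|\le C\jb{X_s^j}^2/j+C|X_s^j-X_s|.
\]
By Theorem \ref{thm-lip}, the two families in \textbf{(V2)} differ by at most $C\jb x^2/j$, and $(\ast)$ gives \textbf{(V2)}. The Hamiltonians converge locally uniformly, so \textbf{(V3)} follows from the stability of viscosity solutions \cite[Section 6]{CIL}.
\end{proof}

From now on, $V_k^\pm$ denotes the value function for the data $(\Phi_k^\pm,F_k^\pm)$ of Lemma \ref{lem-approx}.

\begin{theorem}\label{thm-dpp}
Assume \textbf{(A)} and \textbf{(C1)}--\textbf{(C3)}. The value function \eqref{value} exists, is deterministic and continuous, and satisfies $|V|\le C_1\jb x^p$. Moreover $V_k^\pm\to V$ locally uniformly, and for $t\le s\le T$,
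\[
V(t,x)=\essinf_{u\in\cU[t,s]}\mathbb G_{t,s}^{t,x,u}\big[V(s,X_s^{t,x,u})\big]=\inf_{u\in\cU^t[t,s]}\mathbb G_{t,s}^{t,x,u}\big[V(s,X_s^{t,x,u})\big].
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem-HJ}, \eqref{unif} and $(\ast)$ give \textbf{(V1)} and $|V_k^\pm-V|\le\eps_k'\jb x^{p+1}$. By Lemma \ref{lem-bound}, $|V|,|V_k^\pm|\le C_1\jb x^p$.

Thus the data $(V(s,\cdot),F)$ and $(V_k^+(s,\cdot),F_k^+)$ belong to one class, obtained by enlarging $C_0$. Given $\delta$ and $R$, they satisfy \eqref{close} in either order for large $k$, by \eqref{pairs} and the convergence of $V_k^+$. By Theorem \ref{thm-stab}, the corresponding solutions on $[t,s]$ differ at time $t$ by at most $o(1)\jb x^{p+1}$, uniformly in $u$. Now $(\ast)$ carries \textbf{(V2)} over from $V_k^+$ to $V$.
\end{proof}

\section{The viscosity solution of HJB equation}\label{sec-hjb}

The HJB equation of the problem is
\begin{equation}\label{hjb}
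\partial_tV+H(t,x,V,DV,D^2V)=0\quad\text{in }(0,T)\times\R^n,\qquad V(T,\cdot)=\Phi,
\end{equation}
where
\begin{align*}
H(t,x,v,\mathbf p,A)&=\inf_{u\in U}\Big\{G\big(\sigma^\top A\sigma+2(\mathbf p\cdot h^{ij})_{ij}+2g(t,x,v,\sigma^\top\mathbf p,u)\big)+b\cdot\mathbf p+f(t,x,v,\sigma^\top\mathbf p,u)\Big\}\\
&=\inf_{u\in U}\max_{a\in\Sigma}\Big\{\tfrac12\tr(\sigma a\sigma^\top A)+b^a\cdot\mathbf p+F(t,x,v,\sigma^\top\mathbf p,u)\Big\}.
\end{align*}
Let $H^*$ and $H_*$ be its upper and lower semicontinuous envelopes. We use the standard definition for discontinuous equations \cite{CIL}. If $f,g$ are continuous, then $H^*=H_*=H$.

\begin{definition}
An upper semicontinuous function $w$ on $[0,T]\times\R^n$ is a \emph{viscosity subsolution} of \eqref{hjb} if $w(T,\cdot)\le\Phi$ and $\alpha+H^*(t,x,w(t,x),\mathbf p,A)\ge0$ for every $(\alpha,\mathbf p,A)$ in the parabolic superjet of $w$ at a point of $(0,T)\times\R^n$. A lower semicontinuous function is a \emph{viscosity supersolution} if the reverse inequalities hold, with $H_*$ and the subjet. A \emph{viscosity solution} is a continuous function that is both.
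\end{definition}

Our main theorem is the following.

\begin{theorem}\label{thm-main}
Assume \textbf{(A)} and \textbf{(C1)}--\textbf{(C3)}. Then the value function $V$ is a viscosity solution of \eqref{hjb}. If a subsolution $w$ and a supersolution $w'$ satisfy
\begin{equation}\label{class}
|w(t,x)|,\ |w'(t,x)|\le C\exp\big(C\log^2(2+|x|)\big)
\end{equation}
for some $C$, then $w\le V\le w'$ on $(0,T]\times\R^n$. In particular, $V$ is the only viscosity solution with the growth \eqref{class}.
\end{theorem}

We prepare the proof with a local comparison lemma. Its point is that the barrier does not depend on the Lipschitz constant of the generator.

\begin{lemma}\label{lem-pde}
Let $\Gamma$ be a barrier on $[t_0,t_1]$ given by Lemma \ref{lem-barrier}, and let $R>0$. Let $\widetilde F$ be a Lipschitz generator satisfying \eqref{D2}, with Hamiltonian $\widetilde H$. Let $w$ and $-w'$ be bounded and upper semicontinuous on $[t_0,t_1]\times\{|x|\le R\}$. Suppose that $w$ is a subsolution and $w'$ a supersolution of $\partial_tv+\widetilde H=0$ in the interior, and that $w-w'\le\Gamma$ where $t=t_1$ or $|x|=R$. Then $w-w'\le\Gamma$ on $(t_0,t_1]\times\{|x|\le R\}$.
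\end{lemma}

\begin{proof}
Otherwise $(t-t_0)e^{Lt}(w-w'-\Gamma)$ has a positive maximum $m$ at an interior point $(\hat t,\hat x)$. Put $r(t)=me^{-Lt}/(t-t_0)$, so that $\dot r\le-Lr$, and
\[
\widehat\Gamma(t,x)=\Gamma(t,x)+r(t)+|t-\hat t|^2+|x-\hat x|^4.
\]
Then $w-w'-\widehat\Gamma$ has a strict maximum, equal to $0$, at $(\hat t,\hat x)$. Let $(t_j,x_j,x_j')$ maximize
\[
w(t,x)-w'(t,x')-\widehat\Gamma(t,x)-\tfrac j2|x-x'|^2
\]
over a small compact neighbourhood of $(\hat t,\hat x,\hat x)$. By \cite[Section 3]{CIL}, these points converge to $(\hat t,\hat x,\hat x)$, we have $j|x_j-x_j'|^2\to0$, and
\[
d_j:=w(t_j,x_j)-w'(t_j,x_j')\to\Gamma(\hat t,\hat x)+r(\hat t)>0.
\]
Put $\mathbf p_j=j(x_j-x_j')$. We apply \cite[Theorem 8.3]{CIL}, with time reversed, to $w-\widehat\Gamma$ and $-w'$. Its condition on the time derivatives follows from the two viscosity inequalities. We obtain $\alpha_j\in\R$ and $A_j,A_j'\in\mathbb S_n$ such that $A_je\cdot e-A_j'e'\cdot e'\le3j|e-e'|^2$ for all $e,e'\in\R^n$, and
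\begin{align*}
\alpha_j+\partial_t\widehat\Gamma+\widetilde H\big(t_j,x_j,w(t_j,x_j),\mathbf p_j+D\widehat\Gamma,A_j+D^2\widehat\Gamma\big)&\ge0,\\
\alpha_j+\widetilde H\big(t_j,x_j',w'(t_j,x_j'),\mathbf p_j,A_j'\big)&\le0.
\end{align*}
We subtract, and use \textbf{(A)}, the Lipschitz continuity of $\widetilde F$ in $x$, and \eqref{D2}. For large $j$ this gives, at $(t_j,x_j)$,
\[
0\le\sup_{u,a}\Big\{(\partial_t+\cL)\widehat\Gamma+\rho(d_j)+\varphi\big(|\sigma^\top D\widehat\Gamma|+Cj|x_j-x_j'|^2\big)\Big\}+Cj|x_j-x_j'|^2+C|x_j-x_j'|.
\]
Let $j\to\infty$. By \eqref{barrier}, at $(\hat t,\hat x)$,
\[
0\le\dot r+\sup_{u,a}\big\{(\partial_t+\cL)\Gamma+\rho(\Gamma+r)+\varphi(|\sigma^\top D\Gamma|)\big\}\le\dot r-\kappa+Lr\le-\kappa,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $H_k^\pm$ be the Hamiltonians of $F_k^\pm$. They are continuous, so Lemma \ref{lem-approx}(ii) gives
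\begin{equation}\label{sandwich}
H_k^-\le H_*\le H^*\le H_k^+\qquad\text{for }|x|<k,\ |v|<k.
\end{equation}
By Lemma \ref{lem-HJ}, $V_k^\pm$ solves the equation with Hamiltonian $H_k^\pm$. Recall that $|V_k^\pm|\le C_1\jb x^p$ and $V_k^\pm\to V$ locally uniformly.

\emph{Existence.} On any bounded open set and for large $k$, \eqref{sandwich} shows that $V_k^-$ satisfies the subsolution inequality for $H^*$. This inequality passes to locally uniform limits because $H^*$ is upper semicontinuous. Likewise $V_k^+$, and hence $V$, satisfies the supersolution inequality for $H_*$. Finally $V(T,\cdot)=\Phi$.

\emph{Uniqueness.} Choose $C$ and $M>1$ so that $\omega(x)=C\exp((M-1)\ell(x)^2)$ bounds $|w|$ and all $|V_k^+|$. Let $\tau_M$ be as in Lemma \ref{lem-weight}. Suppose that $w(t_1,\cdot)\le V(t_1,\cdot)$ for some $t_1\in(0,T]$; this is true for $t_1=T$. Put $t_0=(t_1-\tau_M)^+$ and take a weight $\Pi\ge\exp(M\ell^2)$ on $[t_0,t_1]$.

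Given $\eps\in(0,1)$, let $\Gamma$ and $\kappa$ be as in Lemma \ref{lem-barrier}, for the class of Lemma \ref{lem-approx}. Choose $R$ such that $2\omega\le\kappa\Pi$ for $|x|\ge R$. Then $w-V_k^+\le\Gamma$ for $|x|\ge R$ and all $k$. For large $k$ we also have
\[
w(t_1,\cdot)-V_k^+(t_1,\cdot)\le\kappa\le\Gamma(t_1,\cdot)\quad\text{on }\{|x|\le R\},
\]
and by \eqref{sandwich}, $w$ is a subsolution for $H_k^+$ in $(t_0,t_1)\times\{|x|<R\}$. Lemma \ref{lem-pde} yields $w\le V_k^++\eps\Pi$ on $(t_0,t_1]\times\R^n$. Letting $k\to\infty$ and then $\eps\to0$ gives $w\le V$ there.

Since $\tau_M$ does not depend on $t_1$, finitely many steps cover $(0,T]$. The inequality $V\le w'$ follows in the same way, by applying Lemma \ref{lem-pde} to $V_k^-$, $w'$ and $F_k^-$. For continuous solutions, equality extends to $t=0$.
\end{proof}

\section{Sharpness of the assumptions}\label{sec-sharp}

In this section there is no control, $g=0$, $d=1$, and $\Sigma=[\ls^2,\us^2]$ with $\Delta=\us^2-\ls^2>0$. Let $P^s\in\cP$ be the law under which $a_r=\ls^2$ for $r\le s$ and $a_r=\us^2$ for $r>s$. Note that $P^s=P^T$ on $\cF_s$.

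The smallest non-decreasing function $\rho$ that can be used in the inequality of \textbf{(C3)} is subadditive. So subadditive moduli are the natural ones against which to test that condition.

\begin{proposition}\label{prop-osgood}
Let $\rho$ be a subadditive modulus with $\int_0^1dr/\rho(r)<\infty$. The generator $f(y)=\rho(y^+)$ satisfies the inequality in \textbf{(C3)}, and the following hold.
\begin{enumerate}
\item[(i)] For $\Phi=0$, both \eqref{bsde} and \eqref{hjb} have two bounded solutions.
\item[(ii)] For $\Phi(x)=x$ and $X_s=x+\langle B\rangle_s-\us^2s$ with $0<x<\Delta T$, equation \eqref{bsde} has no solution on $[0,T]$, even in the sense of Definition \ref{def-sol}.
\end{enumerate}
\end{proposition}

\begin{proof}
The inequality follows from subadditivity. Define $m(s)$ by $\int_0^{m(s)}dr/\rho(r)=T-s$. Then $0$ and $m$ are two solutions in (i).

For (ii), suppose that $(Y,Z,K)$ is a solution. Under $P^T$ we have $X_s=x-\Delta s$, which vanishes at $s_0=x/\Delta<T$.

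Let $s<s_0$. Under $P^s$ the terminal value is the constant $c=x-\Delta s>0$. The process $Y+\int\rho(Y^+)dr$ is a local supermartingale with integrable supremum, hence a supermartingale. By induction, $Y\ge y_i$ $P^s$-a.s., where $y_0=c$ and $y_{i+1}(r)=c+\int_r^T\rho(y_i)$. These functions increase to a function $y$ with $\int_c^{y(r)}dv/\rho(v)=T-r$. So $Y_s\ge m(s)\ge m(s_0)>0$ $P^s$-a.s., and therefore $P^T$-a.s.

Next fix $\delta\in(0,1)$ and a smooth, bounded, non-increasing $k\ge0$ with $\{k>0\}=(-\infty,-\delta)$. Put $W=k(X)(Y+\delta)$. Then $W_T\le0$ and $dW=-\beta\,ds+k(X)Z\,dB+k(X)\,dK$, where
\[
\beta=k(X)\rho(Y^+)-(Y+\delta)k'(X)(a_s-\us^2).
\]
On $\{W>0\}$ we have $\beta\le k(X)\rho(Y^+)\le(C/\delta)W$. Lemma \ref{lem-max} gives $W\le0$. As $\delta$ is arbitrary, $Y_s\le0$ $P^T$-a.s.\ for $s>s_0$. So $Y$ is discontinuous at $s_0$ under $P^T$, a contradiction.
\end{proof}

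The second example shows that Proposition \ref{prop-usual} is sharp, and that the usual solution space has to be enlarged if the growth assumption is dropped.

\begin{proposition}\label{prop-growth}
Let $\varkappa>0$ and $T>0$. There are coefficients satisfying \textbf{(A)} and a continuous $k\ge0$ on $\R^2$ such that $f=-k(x)y$ satisfies \eqref{growth} for this $\varkappa$, while for some initial state the solution on $[0,T]$ with $\Phi=1$ has $\E[|K_T|]=\infty$. In particular, there is no solution in $\mathfrak S_G^2(0,T)$.
\end{proposition}

\begin{proof}
Choose $\lambda>0$ with $\varkappa\lambda^2\ls^2T>1$. The processes $X_s^1=e^{\lambda B_s}$ and $X_s^2=\langle B\rangle_s-\ls^2s$ solve an equation \eqref{sde} with affine coefficients. Put
\[
k(x)=\Big(|x_2|^{1/2}+\exp\big(-\tfrac\varkappa2\log^2(2+|x_1|)\big)\Big)^{-1}.
\]
Then \textbf{(C1)}--\textbf{(C3)} hold with $p=0$, and \eqref{growth} holds for the given $\varkappa$. By Lemma \ref{lem-bound}, $|Y|\le C_1$.

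Under $P^s$ we have $k(X_r)\le(\Delta(r-s))^{-1/2}$ for $r>s$. The process $Y_r\exp(-\int_s^rk(X_v)dv)$ is a bounded local supermartingale on $[s,T]$. Hence $Y_s\ge c_0:=\exp(-2\sqrt{T/\Delta})$ $P^s$-a.s., and therefore $P^T$-a.s.

Under $P^T$ we have $X^2=0$, so $k(X_s)\ge\exp(\frac\varkappa2\lambda^2(B_s^+)^2)$. We localize the stochastic integral in $dY=k(X)Y\,ds+Z\,dB+dK$ and use monotone convergence. This gives
\[
2C_1+E_{P^T}[|K_T|]\ge c_0\int_0^TE_{P^T}\big[\exp\big(\tfrac\varkappa2\lambda^2(B_s^+)^2\big)\big]\,ds.
\]
The integrand is infinite when $\varkappa\lambda^2\ls^2s\ge1$. The last assertion follows from the uniqueness in Theorem \ref{thm-wp}.
\end{proof}

This effect is caused by volatility uncertainty. If $\Sigma$ is a single point, then $K=0$ for every solution.

\section{Applications}\label{sec-app}

We take the market of \cite{Tang}, with $d=1$, a continuous interest rate $r_t$ and a continuous appreciation rate $\mu_t$. The investor chooses a proportion $\pi\in[-1,1]$ and a consumption rate $c\in[c_1,c_2]$, where $0\le c_1<c_2$. Her wealth follows
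\[
dX_s=\big[r_sX_s+(\mu_s-r_s)\pi_sX_s-c_s\big]ds+\pi_sX_s\,dB_s.
\]
These coefficients satisfy \textbf{(A)}, although they are not Lipschitz in $\pi$ uniformly in $x$.

Let $\delta>0$ be the discount rate, $\gamma\in(0,\infty)\setminus\{1\}$ the risk aversion, and $\psi\in(0,\infty)\setminus\{1\}$ the elasticity of intertemporal substitution. With $\theta=(1-\gamma)/(1-1/\psi)$, the Epstein--Zin aggregator is
\[
\mathfrak f(c,v)=\frac{\delta\theta}{1-\gamma}\,c^{1-1/\psi}\big((1-\gamma)v\big)^{1-1/\theta}-\delta\theta v.
\]
Its first term is non-increasing in $v$ exactly when $\theta\le1$; compare \cite{KSS}. The two cases considered in \cite{Tang}, namely $\gamma,\psi>1$ and $\gamma,\psi<1$, make up the range $\theta<0$. There $1-1/\theta>1$, so $\mathfrak f$ is neither uniformly continuous nor of linear growth. For $0<\theta<1$ it is singular at $v=0$.

Given a bequest function $\mathfrak h$, define the worst-case utility as $-Y$, where $Y$ solves \eqref{bsde} with $\Phi=-\mathfrak h$, $g=0$ and $f=-\mathfrak f(c,-y)$. Maximizing this utility is problem \eqref{value}. We say that a function $v(t,x)$ satisfies \textbf{(L)} if
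\[
(1-\gamma)v\ge0\quad\text{when }\theta<0,\qquad\quad(1-\gamma)v\ge\eps\jb x^{-q}\ \text{ for some }\eps,q>0\quad\text{when }0<\theta\le1.
\]
For a process, \textbf{(L)} is understood with $x=X_s$.

\begin{corollary}
Let $\theta\le1$, and let $c_1>0$ if $\psi<1$. Let $\mathfrak h$ be continuous, of polynomial growth, and satisfy \textbf{(L)}. Then every admissible strategy has a unique utility process satisfying \textbf{(L)}, and the corresponding triple lies in $\mathfrak S_G^2$. The maximal utility $\mathcal V=-V$ satisfies the dynamic programming principle. It is the unique viscosity solution of
\begin{gather*}
\partial_t\mathcal V+\max_{\pi,c}\Big\{\big[r_tx+(\mu_t-r_t)\pi x-c\big]\partial_x\mathcal V-G(-\pi^2x^2\partial_{xx}^2\mathcal V)+\mathfrak f(c,\mathcal V)\Big\}=0,\qquad
\mathcal V(T,\cdot)=\mathfrak h,
\end{gather*}
among continuous functions of polynomial growth that satisfy \textbf{(L)}.
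\end{corollary}

\begin{proof}
If $\theta<0$, put $l=0$. If $\theta>0$, put $l(t,x)=\eps e^{-\lambda(T-t)}\jb x^{-q}$, where $\eps,q$ are such that $(1-\gamma)\mathfrak h\ge l(T,\cdot)$, and $\lambda=c_{-q}+\delta\theta$ with $c_{-q}$ from \eqref{lyap}. Define
\[
k(t,x,c,w)=\delta\theta\Big(c^{1-1/\psi}\big(w\vee l(t,x)\big)^{1-1/\theta}-w\Big),\qquad
\tilde f(t,x,y,c)=\frac{k(t,x,c,(\gamma-1)y)}{\gamma-1}.
\]
Then $\tilde f=f$ where $(\gamma-1)y\ge l$. The generator $\tilde f$ is continuous and of polynomial growth, and it satisfies \textbf{(C3)} with $\rho(r)=\delta|\theta|r$. So Theorems \ref{thm-wp}, \ref{thm-dpp} and \ref{thm-main} and Proposition \ref{prop-usual} apply to it.

Let $Y$ be the solution for $\tilde f$. Put $w=(\gamma-1)Y$ and $W=l(\cdot,X)-w$. Then $W_T\le0$, and $W$ has the form required in Lemma \ref{lem-max}, with $\beta=-(\partial_t+\cL)l-k$. On $\{W>0\}$ we have $\beta=\delta|\theta|W$ if $\theta<0$, and $\beta\le-(\lambda-c_{-q})l+\delta\theta w\le0$ if $\theta>0$. Hence $w\ge l(\cdot,X)$ for every strategy, and $(\gamma-1)V\ge l$. So $Y$ and $V$ solve the original equations.

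Any two solutions satisfying \textbf{(L)} lie above a common function $l$ of the above form. They therefore solve the same modified equation, and coincide.
\end{proof}

\appendix
\section{Appendix: Some estimates}

Throughout, \textbf{(A)} holds. From Lemma \ref{lem-barrier} on, a class $\cD$ is fixed. Constants may depend on the class and on $G,T,b,h,\sigma$, but not on $t,\tau,x,u,P$ or on the data within the class.

\begin{lemma}\label{lem-max}
Let $W$ be continuous on $[t,\tau]$, with $W_\tau\le0$ and each $W_s$ q.s.\ equal to an $\cF_s$-measurable variable. Suppose that under every $P\in\cP$ we have $E_P[\sup_sW_s^2]<\infty$ and
\[
dW=-\beta\,ds+\zeta\,dB+dI+dK,\qquad W^+\beta\le LW^+(W^++|\zeta|)+\nu.
\]
Here $I$ is continuous and non-decreasing, $K$ is $\cP$-flat and of finite variation, and $\nu\ge0$ satisfies $E_P[\int_s^\tau\nu_rdr\,|\,\cF_s]\le\bar\nu$ for all $s,P$, with a constant $\bar\nu$. Then
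\[
(W^+)^2\le2e^{cT}\bar\nu\quad\text{q.s.},\qquad c=2L+L^2/\ls^2.
\]
\end{lemma}

\begin{proof}
Fix $s$ and $P$, and choose $P'\in\cP(s,P)$ under which $K$ is constant on $[s,\tau]$. Under $P'$, on this interval,
\[
d\big(e^{cr}(W^+)^2\big)=e^{cr}\big[c(W^+)^2-2W^+\beta+\mathbf 1_{\{W>0\}}a_r\zeta\cdot\zeta\big]dr+2e^{cr}W^+(\zeta\,dB+dI).
\]
By Young's inequality the bracket is at least $-2\nu$. We localize, condition on $\cF_s$ and use dominated convergence. This gives $(W_s^+)^2\le2e^{cT}\bar\nu$ $P'$-a.s., and hence $P$-a.s. By continuity the bound holds for all $s$ simultaneously.
\end{proof}

A smooth function $\Pi\ge1$ on $[t_0,t_1]\times\R^n$ is called a \emph{weight} if for every $L>0$ there is $\lambda\ge0$ with
\begin{equation}\label{weight}
(\partial_t+\cL)\Pi+L|\sigma^\top D\Pi|\le\lambda\Pi.
\end{equation}
By \eqref{lyap}, $\jb x^q$ is a weight on $[0,T]$ for every $q\ge0$. The next weight is that of \cite{BBP}.

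\begin{lemma}\label{lem-weight}
For every $M>0$ there is $\tau_M>0$ such that each interval $[t_0,t_1]\subset[0,T]$ of length at most $\tau_M$ carries a weight $\Pi\ge\exp(M\ell^2)$.
\end{lemma}

\begin{proof}
Let $\Pi=\exp((M+\mu(t_1-t))\ell^2)$, with $\mu(t_1-t_0)\le M$. By \eqref{lyap}, $\cL\Pi\le C_M\ell^2\Pi$ and $|\sigma^\top D\Pi|\le C_M\ell\,\Pi$, with $C_M$ independent of $\mu$. Take $\mu=C_M+1$ and $\tau_M=M/\mu$. The left side of \eqref{weight} is then at most $(-\ell^2+LC_M\ell)\Pi\le L^2C_M^2\Pi$.
\end{proof}

\begin{lemma}[Barrier]\label{lem-barrier}
Let $\Pi$ be a weight on $[t_0,t_1]$ and $\eps\in(0,1)$. There are $\kappa,L>0$ and $\Gamma\in C^{1,2}([t_0,t_1]\times\R^n)$ such that $\kappa\Pi\le\Gamma\le\eps\Pi$ and, for all $r,r'\ge0$,
\begin{equation}\label{barrier}
(\partial_t+\cL)\Gamma+\rho(\Gamma+r)+\varphi\big(|\sigma^\top D\Gamma|+r'\big)\le-\kappa+L(r+r').
\end{equation}
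\end{lemma}

\begin{proof}
By the Osgood condition there is $\delta>0$ with $\int_0^{\eps/2}dr/(\rho(r)+3\delta)>T$. Define $v(t)\in[0,\eps/2]$ by $\int_0^{v(t)}dr/(\rho(r)+3\delta)=T-t$. Then $\dot v=-\rho(v)-3\delta$. Since $\rho$ and $\varphi$ are moduli, there is $L$ such that
\[
\rho(r_0+r)\le\rho(r_0)+\delta+Lr,\qquad\varphi(r)\le\delta+Lr\qquad(0\le r_0\le1,\ r\ge0).
\]
Take $\lambda$ from \eqref{weight}, and put $\Pi_1=\frac\eps2e^{-(\lambda+L)t}\Pi$ and $\Gamma=v+\Pi_1$. The left side of \eqref{barrier} is at most
\[
-\delta+(\partial_t+\cL)\Pi_1+L\Pi_1+L|\sigma^\top D\Pi_1|+L(r+r')\le-\delta+L(r+r').
\]
So we may take $\kappa=\min(\delta,\frac\eps2e^{-(\lambda+L)T})$.
\end{proof}

\begin{lemma}\label{lem-bound}
There is $C_1$ such that every solution with data in $\cD$ satisfies $|Y_s|\le C_1\jb{X_s}^p$ q.s.
\end{lemma}

\begin{proof}
Let $\Pi=C_0e^{\lambda(T-s)}\jb x^p$ with $\lambda=c_p+C_0(3+c_p)$. Put
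\[
W=\pm Y-\Pi(\cdot,X),\qquad\zeta=\pm Z-\sigma^\top D\Pi,\qquad\beta=\pm\eta+(\partial_t+\cL)\Pi.
\]
Then $W_\tau\le0$ and $dW=-\beta\,ds+\zeta\,dB\pm dK$. On $\{W>0\}$ we have $\pm Y>1$. So \eqref{D1} and \eqref{D2} give
\[
\pm\eta\le C_0(\jb X^p+|Y|+1+|Z|)\le C_0\big((3+c_p)\Pi+W+|\zeta|\big).
\]
Hence $\beta\le C_0(W+|\zeta|)$ there, and Lemma \ref{lem-max} with $\nu=0$ gives $W\le0$.
\end{proof}

\begin{lemma}\label{lem-energy}
For $\chi\in C_c^\infty(\R^n;[0,1])$ there is $C_\chi$ such that every solution with data in $\cD$ satisfies
\[
E_P\Big[\int_s^\tau\chi(X_r)^2\big(|Z_r|^2dr+d|K|_r\big)\,\Big|\,\cF_s\Big]\le C_\chi,\qquad P\in\cP.
\]
Suppose that two solutions, with the same $X$ and $u$ and possibly different data in $\cD$, satisfy $|Y-Y'|\le\delta\le1$ on $\{X\in\supp\chi\}$. Then
\[
\E\Big[\int_t^\tau\chi(X_r)^2|Z_r-Z_r'|^2dr\Big]\le C_\chi\delta.
\]
\end{lemma}

\begin{proof}
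We write $\chi$ for $\chi(X)$. If $d\widetilde Y=-\tilde\eta\,dr+\widetilde Z\,dB+d\widetilde K$, then, up to a local martingale,
\begin{equation}\label{ito}
d(\chi^2\widetilde Y^2)=\big[\chi^2a_r\widetilde Z\cdot\widetilde Z-2\chi^2\widetilde Y\tilde\eta+\widetilde Y^2\cL(\chi^2)+4\chi\widetilde Ya_r\widetilde Z\cdot\sigma^\top D\chi\big]dr+2\chi^2\widetilde Y\,d\widetilde K.
\end{equation}
On $\{X\in\supp\chi\}$, Lemma \ref{lem-bound} gives $|Y|\le M-1$ for a constant $M$. There $|\eta|\le C(1+|Z|)$, by \eqref{D2} and \eqref{D3}.

Take $\widetilde Y=Y-M$, which lies in $[-2M,-1]$ on that set. By Young's inequality, the right side of \eqref{ito} is at least
\[
\big(\tfrac12\ls^2\chi^2|Z|^2-C\big)dr+2\chi^2d|K|.
\]
Since $\chi^2\widetilde Y^2$ is bounded, localization and monotone convergence give the first estimate.

Now take $\widetilde Y=Y-Y'$. By the first estimate, the local martingale in \eqref{ito} is a martingale. Hence
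\[
\ls^2E_P\int_t^\tau\chi^2|Z-Z'|^2dr\le C\delta\,E_P\Big[1+\int_t^\tau\chi(|Z|+|Z'|)\,dr+\int_t^\tau\chi^2\big(d|K|+d|K'|\big)\Big].
\]
The last expectation is bounded uniformly in $P$, again by the first estimate.
\end{proof}

\end{document}
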